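\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Optimality of local multilevel bases]
      {Optimality of local multilevel bases\\
       from the stability of their projections}
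\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A hierarchical basis preconditioner can be optimal only if the
projections that truncate the basis are uniformly stable. This article
proves converse statements. The main one concerns normalized multilevel
systems in a vector-valued $L_2$ space over an arbitrary Borel measure
on $\R^d$. We assume that the functions of level $j$ have supports of
diameter $O(2^{-j})$, and that those of level at most $j$ span a space
of bounded dimension on each cube of side $2^{-j}$. Such a system is a
Riesz basis of its closed span if and only if its truncations to trees
are uniformly bounded. No Jackson or Bernstein inequality, vanishing
moment, or translation invariance is needed. For symmetric elliptic
problems, this characterizes the optimal hierarchical bases with these
two properties, and the coefficients enter only through the stability
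constant. It also follows that nested projections on $L_2$, local at
scale $2^{-j}$ and with ranges of bounded local dimension, give a
multilevel norm equivalence as soon as they are uniformly bounded. The
constants in these general results are very large. For the $H^1$-norm
and linear elements on shape regular, locally refined meshes, with
oscillatory slice spaces, we obtain a bound by the fourth power of the
stability constant, and this exponent is sharp.
\end{abstract}

\maketitle

{\footnotesize\tableofcontents}

\section{Introduction}

This article asks when a hierarchical basis yields an optimal
preconditioner, meaning one whose condition number is bounded
independently of the number of levels. The classical hierarchical basis
(HB) of Yserentant~\cite{Ys86} suits local mesh refinement because it
uses one function per unknown. Its condition number, however, can grow
quadratically with the number of levels in two dimensions and
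exponentially in three~\cite{On89}. Remedies include the wavelet modified
hierarchical basis (WHB) of Vassilevski and Wang~\cite{VaWa97}, stable
completions~\cite{CaDaPe96}, and lifting~\cite{Sw98}. These techniques
readily produce locally supported bases. The hard part is to decide
whether a given one is stable across all levels.

Our model is the energy of a second order elliptic problem on a bounded
domain $\Omega\subset\R^d$,
\begin{equation}\label{energy}
a(u,v)=\int_\Omega p\,\nabla u\cdot\nabla v+q\,u\,v\;dx,
\qquad \|u\|_a^2=a(u,u),
\end{equation}
on nested spaces $\cS_0\subset\cS_1\subset\dots\subset\cS_J$.
Truncating a hierarchical expansion after level $j$ defines a projection
$Q_j$ onto $\cS_j$, in general an oblique one, and
\begin{equation}\label{nested}
Q_jQ_k=Q_{\min\{j,k\}} .
\end{equation}
Put $Q_{-1}=0$ and $\Delta_j=Q_j-Q_{j-1}$. Optimality rests on the norm
equivalence
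\begin{equation}\label{equiv}
\sum_{j=0}^J\|\Delta_ju\|_a^2\eqsim\|u\|_a^2,\qquad u\in\cS_J,
\end{equation}
with constants independent of $J$.

Aksoylu and Holst~\cite{AkHo06}, building on Dahmen and
Kunoth~\cite{DaKu92}, proved such an equivalence for the WHB method under
local red-green refinement in three dimensions. In~\cite[\S9]{AkHo06}
they single out the general question of which projections give an
optimal preconditioner, and they record a necessary condition due to
Vassilevski and Wang: the $Q_j$ must be uniformly $H^1$-stable. By the
triangle inequality, stability gives each half of~\eqref{equiv} up to a
factor of order $J$. A theorem of Gurari\u{\i} and
Gurari\u{\i}~\cite{GuGu71} and James~\cite{Ja72} lowers the factor to
$J^{1-\delta}$; bounds of this kind are known in adaptive finite element
theory as relaxed quasi-orthogonality~\cite{Fe22,Ga26}. Babenko's
conditional bases~\cite{Ba48} show that Hilbert space geometry alone
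cannot remove the dependence on $J$.

The known sufficient conditions use more structure. Dahmen's general
theory~\cite{Da96} adds Jackson and Bernstein inequalities for the ranges
of both $Q_j$ and $Q_j^*$. In translation invariant, stationary settings
there are sharp criteria, due to Cohen and Daubechies~\cite{CoDa92} in
$L_2$ and to Lorentz and Oswald~\cite{LoOs00} in Sobolev spaces.
Stability is also known to suffice for some particular systems in
harmonic analysis. These include Haar functions adapted to an accretive
function~\cite{CoJoSe89}, compactly supported wavelets with a Muckenhoupt
weight~\cite{Le94}, and the Haar system with a matrix
weight~\cite{TrVo97}. These are the closest earlier results that we know
of. Each of them starts from a regular model system. We show that none is
needed.

The article contains two main results and a quantitative supplement. The
first main result, Theorem~\ref{thm:main}, treats systems whose functions
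of level $j$ have supports of size $O(2^{-j})$, and whose first $j$
levels have bounded dimension on cubes of side $2^{-j}$. \emph{Such a
system is Riesz stable if and only if its truncations to trees are
uniformly stable.} Truncation to a tree is the locally refined
counterpart of $Q_j$: the cutoff level may vary in space in a graded
way. The norm may be any integral of a square. Applied
to~\eqref{energy}, the theorem therefore needs no bound on the contrast
or the anisotropy of $p$.

The second main result, Theorem~\ref{thm:proj}, involves neither bases
nor trees. Consider projections on $L_2(\mu)$, for any Borel measure
$\mu$, that satisfy~\eqref{nested}, act over distances $O(2^{-j})$, and
have ranges of bounded local dimension. They give the multilevel norm
equivalence as soon as they are uniformly bounded. For such local
multiresolution analyses, the Jackson and Bernstein hypotheses in the
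$L_2$-stability theorem of~\cite{Da96} can thus be dropped on both sides.

The supplement, Theorem~\ref{thm:H1}, returns to the setting
of~\cite{AkHo06}. If the slice spaces are oscillatory, which is itself
necessary, then $H^1$-stability with constant $M$ gives the multilevel
norm equivalence with constant $O(M^4)$. The exponent is sharp, and the
projections need not be local.

The main proof is an induction on the local dimension, which appears to
be new. Its other ingredients are borrowed. They are the
Gurari\u{\i}--James estimate, the IMS localization formula of spectral
theory~\cite{CFKS87}, the three lattice decomposition~\cite{LeNa19}, and
stopping times of the kind used for $T(b)$ theorems~\cite{AHMTT02}. We
prove everything that we need from them.

\medskip
{\bf\em Outline of the paper.}
The assumptions and the main theorem are stated in \S\ref{sec:prelim}.
Hilbert space estimates are collected in \S\ref{sec:basic}, and
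geometrical facts in \S\ref{sec:boxes}. The induction occupies
\S\ref{sec:proof}. In \S\ref{sec:local} we replace trees by local
estimates on single levels and prove the second main result.
Preconditioners for~\eqref{energy} are treated in \S\ref{sec:HB}, the
sharp $H^1$ bound in \S\ref{sec:H1}, and open questions in
\S\ref{sec:conclusion}.

\section{Preliminaries and the main theorem}\label{sec:prelim}

Distances in $\R^d$ are measured in the maximum norm, and $B(x,r)$ is
the closed ball. Cubes are half-open and parallel to the axes. Let $\mu$
be a Borel measure on $\R^d$, let $\cK$ be a real or complex separable
Hilbert space, and put $\cH=L_2(\mu;\cK)$. We write $(\cdot,\cdot)$ and
$\|\cdot\|$ for the inner product and norm of $\cH$, and
$\|f\|_E=\|\one_Ef\|$. Vanishing is understood $\mu$-almost everywhere.

A \emph{multilevel system} is a finite or countable family of unit
vectors $\psi_\la\in\cH$, $\la\in\Lambda$, in which every index has a
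level $|\la|\in\{0,1,2,\dots\}$ and a center $x_\la\in\R^d$. For a
finitely supported coefficient vector $c$ we set
\[
\Psi c=\sum_\la c_\la\psi_\la,\qquad |c|^2=\sum_\la|c_\la|^2 .
\]
For $A\subset\Lambda$, the vector $c_A$ equals $c$ on $A$ and is zero
elsewhere. Fix $\rho\ge1$ and put $B_\la=B(x_\la,\rho2^{-|\la|})$.

\begin{assumption}\label{A:loc}
{\bf Locality:} Each $\psi_\la$ vanishes outside $B_\la$.
\end{assumption}

\begin{assumption}\label{A:dim}
{\bf Bounded local dimension:} For each $j\ge0$ and each cube $P$ of side
$2^{-j}$, the functions $\one_P\psi_\la$ with $|\la|\le j$ span a space
of dimension at most $N$.
\end{assumption}

Define a strict partial order on $\Lambda$ by
\begin{equation}\label{order}
\la\prec\la'\quad\Longleftrightarrow\quad
|\la|<|\la'|\ \text{ and }\
|x_\la-x_{\la'}|\le\rho\,(2^{-|\la|}-2^{-|\la'|}).
\end{equation}
The second condition says that $B_{\la'}\subset B_\la$. A set
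$T\subset\Lambda$ is a \emph{tree} if $\la\prec\la'\in T$ implies
$\la\in T$. The sets $\{|\la|\le j\}$ are examples.

\begin{assumption}\label{A:tree}
{\bf Stability on trees:} There is $M\ge1$ such that
$\|\Psi c_T\|\le M\|\Psi c\|$ for all $c$ and all trees $T$.
\end{assumption}

Increasing $\rho$ preserves A.\ref{A:loc} and leaves fewer trees. Hence
A.\ref{A:tree} need only be checked for trees that are as mildly graded
as one likes.

\begin{theorem}\label{thm:main}
Let a multilevel system satisfy A.\ref{A:loc} and A.\ref{A:dim}. If it
satisfies A.\ref{A:tree}, then
\begin{equation}\label{riesz}
C^{-1}|c|^2\le\|\Psi c\|^2\le C|c|^2\qquad\text{for all }c,
\end{equation}
where $C$ depends only on $d$, $\rho$, $N$ and $M$. Conversely,
\eqref{riesz} implies A.\ref{A:tree} with $M=C$.
\end{theorem}

The converse follows from $\|\Psi c_T\|^2\le C|c|^2\le C^2\|\Psi c\|^2$.
For the direct statement, note that a tree of a subfamily is the
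intersection of that subfamily with a tree of $\Lambda$, obtained by
adding all predecessors. All three assumptions therefore pass to
subfamilies. In the proof we may and do take $\Lambda$ finite.

\begin{remark}
Neither A.\ref{A:loc} nor A.\ref{A:dim} can be omitted. Take the first
vectors $e_0,\dots,e_n$ of a normalized conditional basis of Hilbert
space~\cite{Ba48}. Their partial sum projections are bounded uniformly in
$n$, and their Riesz constants are not. Give $e_j$ level $j$ and center
$0\in\R$, so that the trees are the initial segments. An isometric copy
of these vectors in $L_2(0,2^{-n})$ satisfies A.\ref{A:loc}. By the
Gram--Schmidt process, there is also a copy in $L_2(0,1)$ in which $e_j$
is constant on dyadic intervals of length $2^{-j}$. That copy satisfies
A.\ref{A:dim} with $N=2$.
\end{remark}

\section{Basic sequences and localization}\label{sec:basic}

Vectors $u_1,\dots,u_n$ in a Hilbert space, some possibly zero, are
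called \emph{$M$-basic} if
$\|\sum_{i\le k}\alpha_iu_i\|\le M\|\sum_{i\le n}\alpha_iu_i\|$ for all
$k$ and all scalars $\alpha_i$. Put
\[
\gamma=(1-M^{-2})^{1/2},\qquad \delta=1-\log_2(1+\gamma)>0 .
\]
The second inequality below is a Hilbert space form of the estimate
in~\cite{GuGu71,Ja72}.

\begin{lemma}\label{lem:GJ}
If $u_1,\dots,u_n$ are $M$-basic and $u=\sum_iu_i$, then
\begin{equation}\label{GJ}
\sum_i\|u_i\|^2\le4M^2n\,\|u\|^2,\qquad
\|u\|^2\le2n^{1-\delta}\sum_i\|u_i\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first inequality holds because $\|u_i\|\le2M\|u\|$. Let $x$ and $y$
be the sums over two adjacent blocks of indices, in this order. Then
$\|x\|\le M\|x+\alpha y\|$ for all $\alpha$, so
$|(x,y)|\le\gamma\|x\|\|y\|$. Thus
$\|x+y\|^2\le(1+\gamma)(\|x\|^2+\|y\|^2)$. Repeated bisection gives the
factor $(1+\gamma)^{\lceil\log_2n\rceil}\le2n^{1-\delta}$.
\end{proof}

The next lemma removes the factor $n$ when the Gram matrix decays away
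from the diagonal. Restricting smoothly to windows of length $n$ causes
an error of order $n^{-2}$, while~\eqref{GJ} loses only a factor of order
$n$ in each window. We allow a small perturbation.

\begin{lemma}\label{lem:IMS}
Let $K,M\ge1$, let $n\ge16000M^2K^2$ be an integer, and let
$0\le\eta\le(96M^2Kn)^{-1}$. For $g\in\Z$ let $u_g,u'_g$ be vectors and
$s_g\ge0$ numbers, all zero except for finitely many $g$. Suppose that
any $n$ consecutive $u_g$ are $M$-basic, that
\[
s_g^2\le K\|u_g\|^2,\qquad |(u'_g,u'_h)|\le K2^{-|g-h|/2}s_gs_h,
\]
and that $\|\sum_g\alpha_g(u_g-u'_g)\|^2\le\eta\sum_g\alpha_g^2s_g^2$ for
all real $\alpha_g$. Then
\[
\frac1{32M^2Kn}\sum_gs_g^2\le\Big\|\sum_gu_g\Big\|^2\le14K\sum_gs_g^2 .
\]
\end{lemma}

\begin{proof}
Write $S=\sum s_g^2$, $u=\sum u_g$ and $u'=\sum u'_g$. Since
$\sum_{m\in\Z}2^{-|m|/2}<6$, we have $\|u'\|^2\le6KS$. Together with
$\|u-u'\|^2\le\eta S$, this gives the upper bound.

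Let $\chi(g)=(2/n)^{1/2}\sin(\pi g/n)$ for $0\le g\le n$, and
$\chi(g)=0$ otherwise. Then
\[
\sum_g\chi(g)^2=1,\qquad
\sum_g\big(\chi(g+1)-\chi(g)\big)^2=4\sin^2\frac\pi{2n}\le\frac{\pi^2}{n^2}.
\]
For the translates $\chi_k=\chi(\cdot-k)$ it follows that
\[
0\le1-\sum_k\chi_k(g)\chi_k(h)
=\frac12\sum_k\big(\chi_k(g)-\chi_k(h)\big)^2\le\frac{\pi^2(g-h)^2}{2n^2}.
\]
As $\frac{\pi^2}2\sum_{m\in\Z}m^22^{-|m|/2}<500$, expanding the squares
gives
\begin{equation}\label{IMS}
\sum_k\Big\|\sum_g\chi_k(g)u'_g\Big\|^2\le\|u'\|^2+500Kn^{-2}S .
\end{equation}
For each $k$, the first inequality in~\eqref{GJ} yields
\begin{align*}
\sum_g\chi_k(g)^2s_g^2&\le4M^2Kn\Big\|\sum_g\chi_k(g)u_g\Big\|^2\\
&\le8M^2Kn\Big(\Big\|\sum_g\chi_k(g)u'_g\Big\|^2
   +\eta\sum_g\chi_k(g)^2s_g^2\Big).
\end{align*}
Sum over $k$, and use~\eqref{IMS} and $\|u'\|^2\le2\|u\|^2+2\eta S$:
\[
S\le16M^2Kn\|u\|^2+\big(24M^2Kn\eta+4000M^2K^2n^{-1}\big)S .
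\]
The last bracket is at most $1/2$.
\end{proof}

\subsection{Layerings}
From here through \S\ref{sec:proof} we assume
A.\ref{A:loc}--A.\ref{A:tree}. For $A\subset\Lambda$, let $\kappa(A)$ be
the least $C\ge1$ for which~\eqref{riesz} holds for all $c$ supported in
$A$. Passing to a subset does not increase $\kappa$.

A \emph{layering} of $A$ is an ordered partition $A_1,\dots,A_n$, with
empty parts allowed, such that $\la\in A_i$, $\la'\in A_k$ and
$\la\prec\la'$ imply $i\le k$. Each $A_1\cup\dots\cup A_k$ is then the
intersection of $A$ with a tree. By A.\ref{A:tree}, the vectors
$\Psi c_{A_1},\dots,\Psi c_{A_n}$ are $M$-basic for every $c$. Chains and
antichains refer to the order $\prec$.

\begin{lemma}\label{lem:layer}
{\rm(a)} If $A$ has a layering into $n$ sets with
$\kappa(A_i)\le\bar\kappa$, then $\kappa(A)\le4M^2n\bar\kappa$. Moreover,
$\|\Psi c\|^2\le2n^{1-\delta}\bar\kappa|c|^2$ for $c$ supported in $A$.

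{\rm(b)} If $A$ is an antichain, then $\kappa(A)\le4M^2$. If chains in
$A$ have at most $h$ elements, then $\kappa(A)\le16M^4h$.
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:GJ}. Every subset of an antichain
$A$ is the intersection of $A$ with a tree. So, for $c$ supported in $A$,
changing signs of the coefficients changes $\|\Psi c\|$ by a factor
between $(2M)^{-1}$ and $2M$. The mean of $\|\Psi c\|^2$ over all choices
of signs is $|c|^2$, and hence $\kappa(A)\le4M^2$. For the last claim,
sort the indices by the length of the longest chain in $A$ ending at
them. This is a layering into $h$ antichains.
\end{proof}

\section{Boxes and local spaces}\label{sec:boxes}

The supports of the $\psi_\la$ overlap, whereas stopping times require
sets that are nested or disjoint. We therefore enclose the supports in
boxes drawn from finitely many nested grids, as in~\cite{LeNa19}.

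Put $\ell_j=2\rho2^{-j}$, and let $\cD_j$ consist of the cubes
$\ell_j(z+[0,1)^d)$, $z\in\Z^d$. A \emph{box of level $j$} is a cube
$\ell_j(z+[0,3)^d)$, and its \emph{color} is the vector $(-1)^jz$ modulo
$3$. There are $3^d$ colors. Let $P_\la\in\cD_{|\la|}$ contain $x_\la$,
and let $tP_\la$ denote its concentric dilation by the factor $t$. The
\emph{box of $\la$} is $\om_\la=3P_\la$.

\begin{lemma}\label{lem:box}
Two boxes of the same color are nested or disjoint. Furthermore
$B_\la\subset2P_\la$, and $\la\prec\la'$ implies
$\om_{\la'}\subsetneq\om_\la$.
\end{lemma}

\begin{proof}
The boxes of one level and one color tile $\R^d$. Halving the box with
parameters $(j,z)$ gives boxes with parameters $(j+1,2z+3e)$,
$e\in\{0,1\}^d$. They have the same color, since $2\equiv-1$ modulo $3$.
This proves the first claim.

The radius of $B_\la$ is $\ell_{|\la|}/2$, so $B_\la\subset2P_\la$. If
$\la\prec\la'$, then $x_{\la'}\in2P_\la$, and $2P_\la$ is a union of
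cubes from $\cD_{|\la'|}$. Thus $P_{\la'}\subset2P_\la$. Enlarging
$P_{\la'}$ by $\ell_{|\la'|}\le\ell_{|\la|}/2$ on each side keeps it
inside $3P_\la$.
\end{proof}

Call $T\subset A$ \emph{closed in $A$} if $\la\in A$, $\la'\in T$ and
$\om_{\la'}\subset\om_\la$ imply $\la\in T$. Unions of closed sets are
closed. By Lemma~\ref{lem:box}, the successive differences of an
increasing sequence of closed sets form a layering of their union. For
$T$ closed in $A$, put
\begin{equation}\label{collar}
T^+=\{\la\in A:\ \om_\la\cap\om_{\la'}\ne\emptyset
\text{ for some }\la'\in T\text{ with }|\la'|\ge|\la|\}.
\end{equation}
This set contains $T$ and is closed in $A$.

\begin{lemma}\label{lem:collar}
Chains in $T^+\setminus T$ have at most four elements.
\end{lemma}

\begin{proof}
Suppose that $\la_1\prec\dots\prec\la_5$ lie in $T^+$, and choose
$\la'\in T$ for $\la_5$ as in~\eqref{collar}. Every point of $\om_{\la'}$
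is within distance $5\ell_{|\la_5|}\le\frac5{16}\ell_{|\la_1|}$ of
$x_{\la_5}$, and $x_{\la_5}\in2P_{\la_1}$. Hence
$\om_{\la'}\subset\om_{\la_1}$, which forces $\la_1\in T$.
\end{proof}

Finally, define the broken spaces
\[
U_j=\operatorname{span}\{\one_P\psi_\la:\ P\in\cD_j,\ |\la|\le j\},
\qquad U_j\subset U_{j+1},
\]
and put $V(\om)=\one_\om U_j\subset U_j$ for a box $\om$ of level $j$. By
A.\ref{A:loc} and A.\ref{A:dim},
\begin{equation}\label{V}
\psi_\la\in V(\om_\la),\qquad
\one_{\om'}V(\om)\subset V(\om')\ \text{ if }\om'\subset\om,\qquad
\dim V(\om)\le N_1,
\end{equation}
where $N_1=3^d\lceil2\rho\rceil^dN$. For a color $b$, let $A^b$ be the
set of $\la\in A$ whose box has color $b$. The \emph{boxes of $A^b$} are
the $\om_\la$ with $\la\in A^b$. The maximal ones among them are pairwise
disjoint, and we denote their collection by $\cM(A^b)$.

\section{Establishing the norm equivalence}\label{sec:proof}

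We track subspaces of the $V(\om)$ to which the system is almost
orthogonal, and argue by induction on their codimension. A set
$A\subset\Lambda$ has \emph{type $(r,\eps)$} if there are integers
$r_b\ge0$ with $\sum_br_b\le r$, and subspaces $F(\om)\subset V(\om)$ for
the boxes of $A$, with the following properties for every color $b$. Here
$\Pi_\om$ is the orthogonal projection onto $F(\om)$.
\begin{itemize}
\item[(F1)] $\one_{\om'}F(\om)\subset F(\om')$ for boxes $\om'\subset\om$
of $A^b$.
\item[(F2)] $\dim V(\om)-\dim F(\om)\le r_b$ for boxes $\om$ of $A^b$.
\item[(F3)] $\sum_{\la\in A^b:\,x\in\om_\la}
\|\Pi_{\om_\la}\psi_\la\|^2\le\eps$ for every $x\in\R^d$.
\end{itemize}

\begin{proposition}\label{prop:ind}
For every integer $r\ge0$ there are $\eps_r\in(0,1)$ and
$\kappa_r<\infty$, depending only on $r$, $d$ and $M$, such that
$\kappa(A)\le\kappa_r$ for every set $A$ of type $(r,\eps_r)$.
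\end{proposition}

With $F(\om)=\{0\}$, the whole of $\Lambda$ has type $(3^dN_1,0)$. So
Proposition~\ref{prop:ind} implies Theorem~\ref{thm:main}.

If $r=0$, then $\Pi_{\om_\la}\psi_\la=\psi_\la$, and a set of type
$(0,\frac12)$ is empty. We take $\eps_0=\frac12$ and $\kappa_0=1$. Now
let $r\ge1$, assume the proposition for $r-1$, and put
\[
\theta=\tfrac12\eps_{r-1},\qquad \kappa'=\max\{\kappa_{r-1},4M^2\}.
\]
Fix a set $A$ of type $(r,\eps)$ with $\eps\le\theta$. All constants
below depend only on $r$, $d$ and $M$. \emph{They do not depend on
$\eps$}, which is chosen last.

\subsection{The reduced system}
For $\la\in A$ let $\psi'_\la=\psi_\la-\Pi_{\om_\la}\psi_\la$. This
function lies in $V(\om_\la)$ and is orthogonal to $F(\om_\la)$. Write
$\Psi'c=\sum c_\la\psi'_\la$. For a box $\om$ of $A$, define a seminorm
on $\cH$ by
\[
[f]_\om=\operatorname{dist}(\one_\om f,F(\om))=\|\one_\om f-\Pi_\om f\| .
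\]

\begin{lemma}\label{lem:reduced}
For $c$ supported in $A$,
\begin{equation}\label{pert}
\|\Psi c-\Psi'c\|^2\le3^d\eps\,|c|^2 .
\end{equation}
If $\om$ and $\om_1,\om_2,\dots$ are boxes of $A^b$, and the $\om_i$ are
disjoint subsets of $\om$, then
\begin{equation}\label{super}
\sum_i[f]_{\om_i}^2\le[f]_\om^2\le\|f\|_\om^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $f_\la=\psi_\la-\psi'_\la$ vanishes outside $\om_\la$.
Omitting the zero terms, we have pointwise
\[
\Big|\sum_\la c_\la f_\la(x)\Big|^2
\le\Big(\sum_{\la:\,x\in\om_\la}\|f_\la\|^2\Big)
   \sum_\la|c_\la|^2\frac{|f_\la(x)|^2}{\|f_\la\|^2}.
\]
The first factor is at most $3^d\eps$ by (F3), and integration
gives~\eqref{pert}. By (F1), $[f]_{\om_i}\le\|f-\Pi_\om f\|_{\om_i}$.
Squaring and summing gives~\eqref{super}.
\end{proof}

\subsection{One generation}
The next lemma is the core of the argument. It splits off a well
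conditioned set of indices, beyond which coarse functions have lost a
fixed part of their seminorm.

\begin{lemma}\label{lem:gen}
There is a constant $K_1$ with the following property. Every $R\subset A$
has a subset $G$, closed in $R$, such that $\kappa(G)\le K_1$ and, with
$\hat R=R\setminus G$,
\begin{equation}\label{decay}
\sum_{\om'\in\cM(\hat R^b),\ \om'\subset\om}[f]_{\om'}^2
\le\tfrac14[f]_\om^2
\end{equation}
for all colors $b$, all $\om\in\cM(R^b)$ and all $f\in V(\om)$.
\end{lemma}

\begin{proof}
For $L>4M^2$ put $n=2(\lfloor L/\theta\rfloor+1)$ and
$\beta=4n^{1-\delta}\kappa'+2\cdot3^d$. Since $\delta>0$, we can fix $L$
so large that
\begin{equation}\label{L}
\frac{r\beta}{L-4M^2}\le\frac14 .
\end{equation}
For each color $b$ and each $\om\in\cM(R^b)$, choose an orthonormal basis
of $V(\om)\ominus F(\om)$. Pad it with zero vectors to a list
$v_{\om,1},\dots,v_{\om,r_b}$, which is possible by (F2). In Steps 1--3
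we fix $b$ and $1\le i\le r_b$, and we put
$v=\sum_{\om\in\cM(R^b)}v_{\om,i}$. By~\eqref{V},
$\one_\sigma v\in V(\sigma)$ for every box $\sigma$ of $R^b$.

\smallskip
\emph{Step 1: A stopping rule.}
For a box $\sigma$ of $R^b$ with $[v]_\sigma>0$, let
$e_\sigma=(\one_\sigma v-\Pi_\sigma v)/[v]_\sigma$. This is a unit vector
in $V(\sigma)\ominus F(\sigma)$. For $\nu\in R^b$ put
\begin{equation}\label{m}
m_\nu=|(\psi_\nu,e_{\om_\nu})|^2
     =\frac{|(\psi'_\nu,v)|^2}{[v]_{\om_\nu}^2}
\quad\text{if }[v]_{\om_\nu}>0,
\end{equation}
and $m_\nu=\infty$ otherwise. The indices that share one box form an
antichain. An upper Riesz bound is also a Bessel bound, by duality, so
Lemma~\ref{lem:layer}(b) gives
\begin{equation}\label{jump}
\sum_{\nu\in R^b:\ \om_\nu=\sigma}m_\nu\le4M^2
\qquad\text{if }[v]_\sigma>0 .
\end{equation}
For $\la\in R$ of any color, define
\[
t(\la)=\sum_{\nu\in R^b:\ \om_\nu\supset\om_\la}m_\nu,\qquad
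t^-(\la)=\sum_{\nu\in R^b:\ \om_\nu\supsetneq\om_\la}m_\nu .
\]
The set $G_{b,i}=\{\la\in R:\ t(\la)\le L\}$ is closed in $R$. By
Lemma~\ref{lem:box},
\begin{equation}\label{mono}
\la\prec\la'\quad\Longrightarrow\quad t(\la)\le t^-(\la')\le t(\la').
\end{equation}

\smallskip
\emph{Step 2: The set $G_{b,i}$ is well conditioned.}
For integers $0\le k\le L/\theta$, divide the indices $\la\in G_{b,i}$
with $k\theta\le t(\la)<(k+1)\theta$ into two sets. Let $Y_k$ contain
those with $t^-(\la)<k\theta$, and let $Z_k$ contain the rest.
By~\eqref{mono}, each $Y_k$ is an antichain, and $Y_0,Z_0,Y_1,Z_1,\dots$
is a layering of $G_{b,i}$ into $n$ sets.

We claim that $Z_k$ has type $(r-1,\eps_{r-1})$. Keep the spaces $F$ for
all colors other than $b$. If $\sigma$ is a box of $Z_k^b$, then
$[v]_\sigma>0$, because $t$ is finite on $Z_k$. Replace $F(\sigma)$ by
\[
F(\sigma)+\operatorname{span}\{\one_\sigma v\}
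=F(\sigma)\oplus\operatorname{span}\{e_\sigma\}.
\]
This preserves (F1), and (F2) now holds with $r_b-1$ in place of $r_b$.
In (F3), the term belonging to $\nu\in Z_k^b$ increases by $m_\nu$. The
boxes of $Z_k^b$ containing a given point $x$ are nested. If there are
any, let $\om_\la$ be the largest and $\om_{\la'}$ the smallest. Then
\[
\sum_{\nu\in Z_k^b:\ x\in\om_\nu}m_\nu\le t(\la')-t^-(\la)<\theta .
\]
So (F3) holds with $\eps+\theta\le\eps_{r-1}$, and the claim follows.

By the induction hypothesis and Lemma~\ref{lem:layer}(b), every layer has
$\kappa\le\kappa'$. Lemma~\ref{lem:layer}(a) gives
$\kappa(G_{b,i})\le4M^2n\kappa'$. Combined with~\eqref{pert}, it also
gives $\|\Psi'c\|^2\le\beta|c|^2$ for $c$ supported in $G_{b,i}$. By
duality,
\begin{equation}\label{bessel}
\sum_{\nu\in G_{b,i}}|(\psi'_\nu,f)|^2\le\beta\|f\|^2,\qquad f\in\cH .
\end{equation}

\smallskip
\emph{Step 3: Little of $v$ survives the stopping rule.}
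Let $G$ be the union of the sets $G_{b,i}$ over all pairs $(b,i)$, and
let $\hat R=R\setminus G$. Returning to our fixed pair, take
$\om\in\cM(R^b)$. Let $\om'$ range over the boxes in $\cM(\hat R^b)$ with
$\om'\subset\om$ and $[v]_{\om'}>0$.

By~\eqref{super}, every box $\sigma\supset\om'$ of $R^b$ has
$[v]_\sigma>0$. As we descend through these boxes from $\om$ to $\om'$,
the sum defining $t$ starts from zero and, by~\eqref{jump}, grows by at
most $4M^2$ at each box. At $\om'$ it exceeds $L$, since $\hat R$ is
disjoint from $G_{b,i}$. Therefore
\[
\sum_{\nu\in G_{b,i}\cap R^b:\ \om_\nu\supset\om'}m_\nu\ge L-4M^2 .
\]
Multiply by $[v]_{\om'}^2$, sum over $\om'$, and exchange the sums.
Using~\eqref{super}, \eqref{m} and~\eqref{bessel} in turn, we find
\begin{align*}
(L-4M^2)\sum_{\om'}[v]_{\om'}^2
&\le\sum_{\nu\in G_{b,i}\cap R^b:\ \om_\nu\subset\om}
      m_\nu[v]_{\om_\nu}^2\\
&=\sum_{\nu\in G_{b,i}\cap R^b:\ \om_\nu\subset\om}
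      |(\psi'_\nu,v_{\om,i})|^2\ \le\ \beta .
\end{align*}
In view of~\eqref{L}, this shows that
\begin{equation}\label{onevector}
\sum_{\om'\in\cM(\hat R^b),\ \om'\subset\om}[v_{\om,i}]_{\om'}^2
\le\frac1{4r}.
\end{equation}

\smallskip
\emph{Step 4: All directions together.}
Any $f\in V(\om)$ can be written as $f_0+\sum_i\alpha_iv_{\om,i}$ with
$f_0\in F(\om)$ and $\sum_i|\alpha_i|^2=[f]_\om^2$. By (F1),
$[f_0]_{\om'}=0$, so
$[f]_{\om'}^2\le[f]_\om^2\sum_i[v_{\om,i}]_{\om'}^2$.
Now~\eqref{onevector} gives~\eqref{decay}, also when $r_b=0$. Finally,
$G$ is a union of at most $r$ sets that are closed in $R$. Adding them
one at a time produces a layering, and so
$\kappa(G)\le K_1:=16M^4rn\kappa'$.
\end{proof}

\subsection{Assembling the generations}
\begin{proof}[Proof of Proposition~\ref{prop:ind}]
We construct sets $\emptyset=T_0\subset T_1\subset\cdots$, closed in $A$,
such that $T_g$ contains all indices of $A$ of level below $g$. Given
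$T_g$, put
\[
\tilde T_g=T_g^+\cup\{\la\in A:\ |\la|\le g\},\qquad
R_g=A\setminus\tilde T_g .
\]
Lemma~\ref{lem:gen} splits $R_g$ into $G_g$ and $\hat R_g$. Let
$T_{g+1}=\tilde T_g\cup G_g$, which is closed in $A$. The
\emph{generations} $A_g=T_{g+1}\setminus T_g$ form a finite layering of
$A$, and
\begin{equation}\label{incl}
R_{g+1}\cup A_{g+1}\subset\hat R_g\subset R_g .
\end{equation}
By Lemma~\ref{lem:collar}, chains in $\tilde T_g\setminus T_g$ have at
most five elements. This set, followed by $G_g$, is a layering of $A_g$.
Lemma~\ref{lem:layer} and~\eqref{pert} therefore provide constants $K_2$
and $K_3=2K_2+2\cdot3^d$ with
\begin{equation}\label{K3}
\kappa(A_g)\le K_2,\qquad
\|\Psi'c\|^2\le K_3|c|^2\quad\text{for $c$ supported in }A_g .
\end{equation}

Now let $c$ be supported in $A$, and put $u_g=\Psi c_{A_g}$,
$u'_g=\Psi'c_{A_g}$ and $s_g=|c_{A_g}|$. We show that the $u'_g$ are
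almost orthogonal. Fix $g$ and a color $b$, and for $h\ge g+1$ set
\[
E_h=\sum_{\om\in\cM(R_h^b)}[u'_g]_\om^2 .
\]
Let $\om$ be a box of $R_h$. Since $R_h$ is disjoint from $T_h^+$ and
$A_g\subset T_h$, every $\la\in A_g$ whose box meets $\om$ has a lower
level than $\om$. As $\psi'_\la\in U_{|\la|}$, it follows that
$\one_\om u'_g\in V(\om)$. Thus~\eqref{decay} applies.
With~\eqref{incl} and~\eqref{super} it gives $E_{h+1}\le E_h/4$, and
hence
\begin{equation}\label{Eh}
E_h\le4^{g+1-h}\|u'_g\|^2,\qquad h\ge g+1 .
\end{equation}

Let $k\ge g+2$ and $z_b=\Psi'c_{A_k^b}$. By~\eqref{incl}, each box of
$A_k^b$ lies in exactly one $\om\in\cM(R_{k-1}^b)$. The function
$\one_\om z_b$ is a combination of functions $\psi'_\la$ of color $b$
with $\om_\la\subset\om$. By (F1), each of them is orthogonal to
$F(\om)$. Consequently
\[
|(u'_g,z_b)|\le\sum_{\om\in\cM(R_{k-1}^b)}[u'_g]_\om\|z_b\|_\om
\le E_{k-1}^{1/2}\|z_b\|\le2^{g+2-k}K_3\,s_gs_k ,
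\]
by~\eqref{Eh} and~\eqref{K3}. Summing over the colors, we obtain
\[
|(u'_g,u'_k)|\le K2^{-|g-k|}s_gs_k,\qquad K=4\cdot3^dK_3 .
\]
For $|g-k|\le1$ the same bound follows directly from~\eqref{K3}.

The $u_g$ are $M$-basic, and $s_g^2\le K\|u_g\|^2$ by~\eqref{K3}. Since
$K$ does not depend on $\eps$, we may now choose
\[
n_*=\lceil16000M^2K^2\rceil,\qquad
\eps=\eps_r=\min\big\{\theta,\ (96\cdot3^dM^2Kn_*)^{-1}\big\}.
\]
By~\eqref{pert}, Lemma~\ref{lem:IMS} applies with window length $n_*$ and
$\eta=3^d\eps_r$. It yields $\kappa(A)\le\kappa_r:=32M^2Kn_*$. This
completes the induction, and with it the proof of
Theorem~\ref{thm:main}.
\end{proof}

\section{Locally stable projections}\label{sec:local}

When the dual functionals are local as well, stability on trees follows
from estimates that concern one level and one patch at a time.

\begin{theorem}\label{thm:local}
Let a multilevel system satisfy A.\ref{A:loc} and A.\ref{A:dim}. For
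$u=\Psi c$ write $u^{(j)}=\sum_{|\la|\le j}c_\la\psi_\la$. Suppose that
\begin{equation}\label{localstab}
\|u^{(j)}\|_{B(x,2^{-j})}\le M\|u\|_{B(x,\rho2^{-j})},\qquad
|c_\la|\le M\|u\|_{B_\la}
\end{equation}
for all $c$, $x$, $j$ and $\la$. Then~\eqref{riesz} holds with $C$
depending only on $d,\rho,N,M$.
\end{theorem}

\begin{proof}
We may take $\Lambda$ finite. By Theorem~\ref{thm:main}, it suffices to
bound the truncation to a tree $T$ of the order~\eqref{order} with $8\rho$
in place of $\rho$. The balls $B_\la$ keep their original radii, and
$C'$ denotes constants depending on $d,\rho,N$. By~\eqref{localstab}, the
$\psi_\la$ are linearly independent. So, by A.\ref{A:loc} and
A.\ref{A:dim}, a point lies in at most $C'$ balls $B_\la$ of any one
level.

Let $k(x)$ be the largest integer $k\ge0$ for which there is a
\emph{witness} $\la'\in T$ with $|\la'|\ge k$ and
$|x-x_{\la'}|\le6\rho2^{-k}$. Where there is no such $k$, the function
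$\Psi c_T$ vanishes. Put $X_k=\{x:k(x)=k\}$, and let $X_k^*$ be the union
of the balls $B(x,2\rho2^{-k})$, $x\in X_k$.

Suppose that $x\in X_k\cap B_\la$. If $|\la|>k$, then $\la\notin T$, by
maximality of $k$. If $|\la|<k$, then a witness $\la'$ for $x$ satisfies
\[
|x_\la-x_{\la'}|\le4\rho2^{-|\la|}\le8\rho\,(2^{-|\la|}-2^{-|\la'|}),
\]
and so $\la\in T$. Therefore
\[
\Psi c_T=u^{(k)}-\sum_{|\la|=k,\ \la\notin T}c_\la\psi_\la
\qquad\text{on }X_k .
\]
Cover $X_k$ by the balls of radius $2^{-k}$ centered at a maximal
$2^{-k}$-separated subset of $X_k$. Note also that each $B_\la$ of level
$k$ that meets $X_k$ lies in $X_k^*$. Then~\eqref{localstab} and bounded
overlap give $\|\Psi c_T\|_{X_k}\le C'M\|u\|_{X_k^*}$.

If $X_k^*$ and $X_l^*$ met for some $l\ge k+3$, then a witness for a
point of $X_l$ would lie within distance
$2\rho2^{-k}+8\rho2^{-l}\le6\rho2^{-k-1}$ of a point of $X_k$. This
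contradicts the maximality of $k$. Each point thus lies in at most three
of the sets $X_k^*$, and summation gives $\|\Psi c_T\|\le C'M\|u\|$.
\end{proof}

We come to the second main result. It does not require a local basis of
the slice spaces.

\begin{theorem}\label{thm:proj}
Let $Q_0,\dots,Q_J$ be linear operators on $\cH=L_2(\mu;\cK)$ that
satisfy~\eqref{nested}. Suppose that, with $\rho,M\ge1$ and for each $j$,
\begin{enumerate}
\item[(i)] $\one_EQ_j\one_{E'}=0$ for Borel sets with
$\operatorname{dist}(E,E')>\rho2^{-j}$;
\item[(ii)] $\dim\one_PQ_j\cH\le N$ for every cube $P$ of side $2^{-j}$;
\item[(iii)] $\|Q_j\|\le M$.
\end{enumerate}
Then, with $C$ depending only on $d,\rho,N,M$,
\begin{equation}\label{projequiv}
C^{-1}\|Q_Ju\|^2\le\sum_{j=0}^J\|\Delta_ju\|^2\le C\|Q_Ju\|^2,
\qquad u\in\cH .
\end{equation}
\end{theorem}

\begin{proof}
We embed the problem in a larger one that has a local basis. In
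$\R^{d+1}$, place a copy of $\mu$ on the \emph{ground sheet}
$\R^d\times\{0\}$, and one on \emph{sheet $j$}, which is
$\R^d\times\{2^{-j}\}$, for $0\le j\le J$. Let $\hat\mu$ be the sum of
these copies.

For each $j\le J$ and each dyadic cube $P$ of side $2^{-j}$, choose an
orthonormal basis $\{e_\la\}$ of $\one_PQ_j\cH$. Give these indices the
level $j$ and a center in $P\times\{0\}$. Define
$\hat\psi_\la\in L_2(\hat\mu;\cK)$ to be $\Delta_je_\la$ on the ground
sheet, $e_\la-\Delta_je_\la$ on sheet $j$, and zero elsewhere. Its norm
lies between $2^{-1/2}$ and $4M$, so normalizing it only affects
constants. We verify the hypotheses of Theorem~\ref{thm:local} in
dimension $d+1$, with $4\rho$ in place of $\rho$.

Locality follows from (i). A cube of side $2^{-j}$ meets at most one
among the ground sheet and the sheets $i\le j$. On the ground sheet, the
functions of level at most $j$ belong to $Q_j\cH$. On sheet $i$, they
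agree on each dyadic cube of side $2^{-i}$ with elements of $Q_i\cH$.
Hence A.\ref{A:dim} holds with $2^dN$.

Given $c$, let $f_j=\sum_{|\la|=j}c_\la e_\la$. The function
$\sum c_\la\hat\psi_\la$ equals $w=\sum_j\Delta_jf_j$ on the ground sheet
and $w_j=f_j-\Delta_jf_j$ on sheet $j$. Truncation after level $j$
replaces $w$ by $Q_jw$ and deletes the $w_i$ with $i>j$. Also,
$c_\la=(\Delta_jw+w_j,e_\la)$ when $|\la|=j$. Both estimates
in~\eqref{localstab} now follow from (i) and (iii), with a constant
depending only on $M$.

Thus the $\hat\psi_\la$ satisfy~\eqref{riesz}. For $u$ with bounded
support, choose $c$ so that $f_j=\Delta_ju$. Then $w=Q_Ju$, all $w_j$
vanish, and $|c|^2=\sum_j\|\Delta_ju\|^2$. This is~\eqref{projequiv}, and
general $u$ follow by density.
\end{proof}

For biorthogonal multiresolution analyses, such as those
of~\cite{CaDaPe96,Sw98}, it is now enough to bound the norms of the
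individual scaling functions.

\begin{corollary}\label{cor:mra}
For each $j\ge0$, let $\{\varphi_{j,i}\}_i$ and
$\{\tilde\varphi_{j,i}\}_i$ be biorthogonal families in $\cH$. Suppose
that each member is a finite linear combination of members of the
corresponding family of level $j+1$. Suppose that $\varphi_{j,i}$ and
$\tilde\varphi_{j,i}$ vanish outside a ball $B_{j,i}$ of radius
$\rho2^{-j}$, and that each cube of side $2^{-j}$ meets $B_{j,i}$ for at
most $N$ values of $i$. If
\[
\|\varphi_{j,i}\|\,\|\tilde\varphi_{j,i}\|\le M\qquad\text{for all }j,i,
\]
then $Q_ju=\sum_i(u,\tilde\varphi_{j,i})\varphi_{j,i}$
satisfies~\eqref{projequiv} for every $J$, with $C=C(d,\rho,N,M)$.
\end{corollary}

\begin{proof}
Bounded overlap gives $\|Q_j\|\le NM$. For $k\ge j$, biorthogonality and
the refinement relations give $Q_kQ_j=Q_j$ and $Q_k^*Q_j^*=Q_j^*$, which
is~\eqref{nested}. Condition (i) holds with $2\rho$, and (ii) is
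immediate.
\end{proof}

\begin{remark}
Let $E_j$ be averaging over dyadic cubes of side $2^{-j}$. For a bounded
function $w$ with real part bounded below by a positive number, take
$Q_ju=E_j(wu)/E_jw$. Theorem~\ref{thm:proj} then gives the square function
estimate of~\cite{CoJoSe89}. For a matrix weight $W$, take
$Q_j=W^{1/2}E_jW^{-1/2}$. Then (iii) is the dyadic matrix $A_2$
condition, and we obtain the weighted Haar estimate of~\cite{TrVo97}. The
special methods available in these two cases give much better constants.
\end{remark}

\section{The hierarchical basis preconditioner}\label{sec:HB}

In~\eqref{energy}, let $p$ be symmetric positive semidefinite and
$q\ge0$, both integrable. Let $\cS_0\subset\dots\subset\cS_J$ be finite
dimensional spaces of Lipschitz functions on which $a$ is positive
definite.

\begin{assumption}\label{A:HB}
{\bf Local hierarchical basis:} For each $j$, the functions $\phi_\la$
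with $|\la|\le j$ form a basis of $\cS_j$. Each $\phi_\la$ vanishes
outside $B_\la$. The restrictions of $\cS_j$ to any cube of side $2^{-j}$
form a space of dimension at most $N$.
\end{assumption}

The dimension bound holds for finite elements of fixed degree whenever a
cube of side $2^{-j}$ meets a bounded number of elements of the $j$th
mesh. This covers the red-green hierarchies of~\cite{AkHo06}, and it
imposes no angle condition. The bound also holds for coefficient
dependent coarse spaces, if each such cube meets the supports of a
bounded number of their generators.

The additive hierarchical basis preconditioner maps a residual functional
$f$ to $\sum_\la f(\phi_\la)\phi_\la/a(\phi_\la,\phi_\la)$. The condition
number $\kappa_{\rm HB}$ of the preconditioned system is that of the
diagonally scaled stiffness matrix in the basis $\{\phi_\la\}$. For a
tree $T$, let $Q_T\sum_\la c_\la\phi_\la=\sum_{\la\in T}c_\la\phi_\la$.
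Write $\|u\|_{a,E}^2$ for the energy of $u$ on $E\cap\Omega$.

\begin{theorem}\label{thm:HB}
Assume A.\ref{A:HB}. Then $\|Q_T\|_a^2\le\kappa_{\rm HB}$ for every tree
$T$. Conversely, suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $\|Q_T\|_a\le M$ for every tree $T$.
\item[(b)] For all $u=\sum c_\la\phi_\la\in\cS_J$ and all $x$, $j$, $\la$,
\[
\|Q_ju\|_{a,B(x,2^{-j})}\le M\|u\|_{a,B(x,\rho2^{-j})},\qquad
\|c_\la\phi_\la\|_a\le M\|u\|_{a,B_\la}.
\]
\end{enumerate}
Then $\kappa_{\rm HB}\le C(d,\rho,N,M)$, and~\eqref{equiv} holds with
constants depending on the same quantities. They do not otherwise depend
on $J$, $p$, $q$ or $\Omega$.
\end{theorem}

\begin{proof}
The map $Du=(p^{1/2}\nabla u,\,q^{1/2}u)$, extended by zero, takes
$\cS_J$ into $L_2(\R^d;\R^{d+1})$, and $\|Du\|_E=\|u\|_{a,E}$. Hence
$\psi_\la=D\phi_\la/\|\phi_\la\|_a$ satisfies A.\ref{A:loc} and
A.\ref{A:dim}. Its Gram matrix is the scaled stiffness matrix, which
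gives the first claim. In case (a) apply Theorem~\ref{thm:main}, and in
case (b) apply Theorem~\ref{thm:local}. Using~\eqref{riesz} for $u$ and
for each $\Delta_ju$ gives~\eqref{equiv}.
\end{proof}

\begin{remark}
The proof uses only that $D$ is linear and local. It applies equally to
linear elasticity, to plate energies, and to weighted $H({\rm curl})$ and
$H({\rm div})$ norms on conforming spaces that satisfy A.\ref{A:HB}.
\end{remark}

\section{A sharp bound for $H^1$-stable projections}\label{sec:H1}

For the $H^1$-norm on shape regular meshes, the levels themselves can
serve as the generations. Neither the induction nor locality is then
needed.

Let $\cT_0,\dots,\cT_J$ be nested, conforming, uniformly shape regular
simplicial meshes of a polyhedral domain. Assume that
$\operatorname{diam}\tau\ge c_02^{-j}$ for $\tau\in\cT_j$, which permits
local refinement. Let $\cS_j\subset H_0^1(\Omega)$ be the linear finite
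element spaces. Let $Q_j$ be projections of $\cS_J$ onto $\cS_j$
satisfying~\eqref{nested}. The slices are \emph{oscillatory} if
\begin{equation}\label{osc}
2^j\|w\|_{L_2}\le K_0\|w\|_{H^1},\qquad w\in\Delta_j\cS_J,\quad 0\le j\le J.
\end{equation}
This is the usual requirement that the fine-fine blocks be well
conditioned; see~\cite[\S7.1]{AkHo06}. Put $M=\max_j\|Q_j\|_{H^1}$. Let
$M_n\le M$ be the same maximum with each $Q_j$ restricted to
$\cS_{\min\{j+n,J\}}$.

\begin{theorem}\label{thm:H1}
Assume~\eqref{osc}. There are $c_*,c,C>0$, depending only on $d$, $c_0$,
$K_0$ and the shape regularity, such that
\begin{equation}\label{H1equiv}
c\|u\|_{H^1}^2\le\sum_{j=0}^J4^j\|\Delta_ju\|_{L_2}^2
\le CM^4\|u\|_{H^1}^2,\qquad u\in\cS_J .
\end{equation}
If $M_n^2\le c_*n$ for a single $n$, then $CM^4$ may be replaced by
$n^2$.
\end{theorem}

\begin{proof}
Let $w_j\in\cS_j$ and $w_k\in\cS_k$, with $j\le k$. On $\tau\in\cT_j$ the
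gradient of $w_j$ is constant. Integrate by parts, and use discrete trace
inequalities on $\tau$ and on the elements of $\cT_k$ inside it:
\[
\Big|\int_\tau\nabla w_j\cdot\nabla w_k\Big|
=\Big|\int_{\partial\tau}(\partial_nw_j)\,w_k\Big|
\le C\,2^{(j+k)/2}\|\nabla w_j\|_{L_2(\tau)}\|w_k\|_{L_2(\tau)} .
\]
Summation and the inverse inequality give the familiar strengthened
Cauchy--Schwarz inequality
\begin{equation}\label{SCS}
|(w_j,w_k)_{H^1}|\le K2^{-(k-j)/2}\;2^j\|w_j\|_{L_2}\;2^k\|w_k\|_{L_2},
\end{equation}
where we take $K\ge\max\{1,K_0^2\}$. Put $c_*=(16000K^2)^{-1}$. Any $n$
consecutive vectors $\Delta_ju$ are $M_n$-basic in $H^1$. If
$M_n^2\le c_*n$, then Lemma~\ref{lem:IMS} applies with
$u_j=u'_j=\Delta_ju$, $s_j=2^j\|\Delta_ju\|_{L_2}$ and $\eta=0$. It gives
$c=(14K)^{-1}$ and the upper constant $32M_n^2Kn\le n^2$. The choice
$n=\lceil M^2/c_*\rceil$ is always admissible and yields~\eqref{H1equiv}.
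\end{proof}

Conversely, a uniform equivalence between the sum in~\eqref{H1equiv} and
$\|u\|_{H^1}^2$ implies~\eqref{osc}, by taking $u=w$. It also implies
$H^1$-stability, by taking $Q_ju$ in place of
$u$~\cite[Theorem~9.1]{AkHo06}. So the projections that are optimal in
the sense of~\cite{AkHo06} are exactly the $H^1$-stable ones with
oscillatory slices. The last claim of the theorem is a finite size
criterion, analogous to that of Knabe for spectral gaps~\cite{Kn88}.

\begin{remark}
The exponent $4$ cannot be lowered, and the smallness of $c_*$ cannot be
dropped. Take $d=2$, uniform red refinement, $J$ even, and nodal
interpolation for $Q_j$. Then~\eqref{osc} holds, and $M_n^2\le C(n+1)$
and $M^2\le C(J+1)$ by~\cite{Ys86}. Let $\varphi_k$ be the hat function
of level $k$ at a fixed interior vertex of $\cT_0$, and put
$u=\sum_{k=J/2}^J\varphi_k$. By~\eqref{SCS}, $\|u\|_{H^1}^2\le CJ$. For
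$j\le J/2$ we have $Q_ju=(J/2+1)\varphi_j$, so the sum
in~\eqref{H1equiv} is at least $cJ^3$. The best upper constant is
therefore at least of order $J^2$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have shown that a locally supported multilevel system of bounded local
dimension is Riesz stable exactly when its truncations to trees are
stable. For nested local projections on $L_2(\mu)$ with ranges of bounded
local dimension, uniform boundedness alone gives the norm equivalence.
Within these classes, the powers of $J$ that a general Hilbert space
argument produces never actually occur, whatever the measure or the
coefficients.

These results reduce optimality to stability. They do not construct a
stable basis for a given rough coefficient. Three questions remain open.
The constant produced by the induction grows very rapidly with the local
dimension, and we do not know its true size. Outside the setting of
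\S\ref{sec:H1}, we have not treated bases that decay exponentially but
lack local support. Finally, for arbitrary coefficients, we do not know
whether the trees in Theorem~\ref{thm:HB}(a) can be replaced by whole
levels when each level is well conditioned.

\end{document}
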